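# Comparison of $\tilde\rho$-mixing Samples on a Finite Alphabet with Independent Samples, and Estimation of the Mode Function

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $n$ identically distributed observations take at most $D$ values and satisfy $\tilde\rho(k)\le\rho<1$ at one lag $k$. No decay of the mixing coefficients is assumed. We prove that, over every class of functions, the expected uniform error of their empirical measure is at most a universal constant times that of $N$ independent observations, for any $1\le N\le N^*=(1-\rho)n/(k\log^2D)$. A random subsample of size $o(\sqrt{N^*})$ is asymptotically i.i.d. in total variation. For $k=1$ and fixed $\rho\in(0,1)$, the order of $N^*$ is optimal when $D=n^2$. For larger $D$, and without stationarity, random lattices show that it is optimal within a factor $\log^2n$. The main tool is a Bernstein inequality that holds off a single event for a whole finite-dimensional space of bounded functions. Under smoothness and curvature conditions, it yields an almost sure integrated error bound for the conditional mode function on growing compact sets, with exponentially many candidate functions.

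**Keywords:** $\tilde\rho$-mixing; empirical process; Bernstein inequality; conditional mode; random lattice.

## 1. Introduction

Consider a stationary process $Z_i=(X_i,Y_i)$ in $\mathbb R^d\times\mathbb R$ with marginal law $P$, observed up to time $n$. One wishes to predict $Y$ by the conditional mode $\Theta(x)=\arg\max_y f(y|x)$. The usual estimates of $\Theta$ maximize an empirical average, and their analysis comes down to bounding

$$\|P_n-P\|_{\mathcal F}=\sup_{f\in\mathcal F}|P_nf-Pf|,\qquad P_nf=\frac1n\sum_{i=1}^nf(Z_i),$$

for a class $\mathcal F$ of functions. For independent data this quantity is well understood.

Arfi [1] studied the kernel estimate of $\Theta$ on growing compact sets under $\tilde\rho$-mixing, which asks only that one maximal correlation coefficient be smaller than one. Behind that work lies the question of how far such data can be treated as independent. Our aim is to answer it for all classes $\mathcal F$ at once, in terms of the number of values needed to record one observation.

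The standard tools under this hypothesis are the moment inequalities of Bradley [4], Bryc & Smolenski [6], Peligrad & Gut [15] and Utev & Peligrad [19]. At a fixed order, they control a union over polynomially many functions. The closest exponential bounds known to us are those of Dikstein & Hopkins [8] for high dimensional expanders. Their exponent has order $\sqrt n$ under weak spectral assumptions, and they reach Chernoff tails under much stronger assumptions or for subsamples of size $\sqrt n$. Other uniform bounds need a mixing rate (Yu [20], and [21]) or Dobrushin's condition (Dagan *et al.* [7], and [22]).

We show that a $\tilde\rho$-mixing sample on $D$ letters is as accurate as an independent sample of size of order $n/\log^2D$, whatever the class $\mathcal F$. This holds although Bernstein's inequality in its usual form is false for such samples. The alphabet matters: two randomly chosen observations are nearly independent whenever $\log D=o(\sqrt n)$, while their law can be nearly singular to the product law when $\log D$ has order $\sqrt n\log n$.

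We then return to the mode function and treat the estimate

$$\Theta_n\in\arg\max_{\theta\in\mathcal M_n}\ \sum_{i=1}^n\mathbf 1_{C_n}(X_i)\,K\Big(\frac{Y_i-\theta(X_i)}{h_n}\Big),\tag{1.1}$$

where $C_n$ is a compact set, $K$ is a kernel and $\mathcal M_n$ is a family of candidate functions. Estimates of this kind were studied by Feng *et al.* [9] for independent data and by Gong *et al.* [10] for Markov chains.

The proofs borrow several ideas. Random halving of the sample goes back to [4] and [6], and the associated Markov chain is a version of the down-up walk used in [8]. We apply to it the forward-backward martingale decomposition of Lyons & Zheng [11], in the discrete form of Naor *et al.* [13]. That a spectral gap controls all norms up to the logarithm of the dimension was shown by Naor [12]. We also use the soft local times of Popov & Teixeira [16], and the principle that a subsample reveals few bits (see Blanc [3]).

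## 2. Assumptions and main results

For $\sigma$-algebras $\mathcal A,\mathcal B$, let $\rho(\mathcal A,\mathcal B)$ be the supremum of $\operatorname{corr}(U,V)$ over $U\in L_2(\mathcal A)$ and $V\in L_2(\mathcal B)$. Write $Z_S=(Z_i)_{i\in S}$.

**Definition 2.1.** Set $\tilde\rho(k)=\sup\rho(\sigma(Z_S),\sigma(Z_T))$, over finite index sets with $\operatorname{dist}(S,T)\ge k$. The sequence is $\tilde\rho$-mixing if $\tilde\rho(k)<1$ for some $k$.

The general results use two assumptions.

**A1** $Z_1,\dots,Z_n$ have a common law $P$ on a standard Borel space $\mathcal Z$, and $\tilde\rho(k)\le\rho<1$.

**A2** $\mathcal Z$ has at most $D$ elements, where $D\ge2$.

Put

$$\nu=\frac{(1-\rho)n}{k},\qquad N^*=\frac{\nu}{\log^2D}.$$

Let $Z_1',Z_2',\dots$ be independent with law $P$, and let $P_N'$ be the empirical measure of the first $N$ of them. Unless stated otherwise, $C$ is a universal constant that may change from line to line.

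**Theorem 2.1.** Under A1 and A2, for every class $\mathcal F$ of real functions on $\mathcal Z$ and every integer $1\le N\le N^*$,

$$\mathbb E\|P_n-P\|_{\mathcal F}\le C\,\mathbb E\|P_N'-P\|_{\mathcal F}.$$

**Remark 2.1.** On a general space, let $\mathcal F$ be countable and let $\tau:\mathcal Z\to\mathcal Z$ be measurable with at most $D$ values. Applying the theorem to the $\tau(Z_i)$ gives the same bound with the extra term $C\,\mathbb E\sup_f|f(Z_1)-f(\tau Z_1)|$. For Lipschitz kernels on $\mathbb R^d$ with polynomial bandwidths and polynomially growing compact sets, this term is negligible with $\log D=O(\log n)$.

The next result applies to arbitrary statistical procedures.

**Theorem 2.2.** Assume A1 and A2. Draw $W_1,W_2,\dots$ from $Z_1,\dots,Z_n$ uniformly with replacement. Then, for all $s\ge1$,

$$d_{TV}\big(\mathcal L(W_1,\dots,W_s),P^{\otimes s}\big)\le Cs/\sqrt{N^*}.$$

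Moreover, the sequences $(W_j)$ and $(Z_j')$ can be coupled so that $\mathbb P(W_j\ne Z_j')\le C\sqrt{j/N^*}$ for every $j$.

**Theorem 2.3.** Assume A1. Let $V$ be a linear space of bounded measurable functions of dimension at most $D$, where $D\ge2$. Let $0<\delta\le1$ and $m=\nu/(40\log(D/\delta))$. There is an event $\Omega_0$, with $\mathbb P(\Omega_0)\ge1-\delta$, such that for all $f\in V$ and $t\ge1$,

$$\mathbb P\Big(\Omega_0\cap\Big\{|P_nf-Pf|>5\sqrt{\frac{t\,Pf^2}{m}}+\frac{4t\|f\|_\infty}{m}\Big\}\Big)\le2e^{-t}.$$

The event $\Omega_0$ does not depend on $f$, so a union bound pays for it only once.

**Theorem 2.4.** Fix $\rho\in(0,1)$ and let $n$ be large. All samples below satisfy A1 with $k=1$. The positive constants $c_\rho,C_\rho$ depend only on $\rho$.

(a) There are a strictly stationary sequence on $D=n^2$ letters and a class $\mathcal F$ of indicators such that

$$\mathbb E\|P_N'-P\|_{\mathcal F}\le3/N\quad\text{for all }N\le n,\tag{2.1}$$

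while $\mathbb E\|P_n-P\|_{\mathcal F}\ge c_\rho\log^2D/n$.

(b) For every $D\ge n^2$ there are a sample on at most $D$ letters, not necessarily stationary, and a class of indicators satisfying (2.1), such that

$$\mathbb E\|P_n-P\|_{\mathcal F}\ge c_\rho\min\Big\{1,\frac{\log^2D}{n\log^2n}\Big\}.$$

If $\log D\ge C_\rho\sqrt n\log n$, the sample can be taken exchangeable, with $d_{TV}(\mathcal L(W_1,W_2),P^{\otimes2})=1-o(1)$.

(c) Let $D=n^2$. Suppose that one randomized rule turns every exchangeable sample into $s$ letters whose law is within $1/5$ of $P^{\otimes s}$ in total variation. Then $s\le C_\rho\sqrt n$.

For the mode function we use the following assumptions. Mixing is required of the pairs $(X_i,Y_i)$.

**A3** The sequence $Z_i=(X_i,Y_i)$, $i\ge1$, satisfies A1 for every $n$ with the same $k$ and $\rho$.

**A4** The conditional density $f(y|x)$ and its first three derivatives in $y$ are bounded. For a measurable $\Theta$ and some $\kappa>0$,
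$$f(\Theta(x)|x)-f(y|x)\ge\kappa\min\{1,|y-\Theta(x)|^2\}\quad\text{for all }x,y.$$

**A5** $K$ is a symmetric Lipschitz probability density supported in $[-1,1]$.

**A6** For some $a>0$ and $0<\beta\le1$, we have $C_n=\{\|x\|\le c_n\}$ with $c_n\le n^a$. The set $\mathcal M_n$ is a finite nonrandom family of functions on $C_n$ satisfying $|\theta|\le n^a$ and $|\theta(x)-\theta(x')|\le n^a\|x-x'\|^\beta$.

Write $L_n(\theta)=\int_{C_n}\min\{1,|\theta-\Theta|^2\}\,dP_X$ and $H_n=\log(n|\mathcal M_n|)$.

**Theorem 2.5.** Assume A3–A6, and suppose that $h_n=(H_n\log n/n)^{1/7}\to0$. There is a nonrandom constant $C'$ such that, almost surely for all large $n$, the estimate (1.1) satisfies

$$L_n(\Theta_n)\le C'\Big\{\min_{\theta\in\mathcal M_n}L_n(\theta)+\Big(\frac{H_n\log n}{n}\Big)^{4/7}\Big\}.$$

**Remark 2.2.** For independent data the same proof gives $(H_n/n)^{4/7}$, so the dependence costs one logarithm in this bound. No density is required of $X$, and $\log|\mathcal M_n|$ may be any $o(n/\log n)$.

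## 3. Preliminary results

We use four published results.

**(F1)** (Bednorz & Martynek [2]; in this form, Talagrand [18, Theorem 6.8.3].) Let $\mathcal F$ be a countable class of centered functions in $L_2(P)$, and let $\mathcal S_N=N\,\mathbb E\|P_N'-P\|_{\mathcal F}$. Then $\mathcal F\subset\mathcal F_1+\mathcal F_2$, where $0\in\mathcal F_1$ and

$$\sqrt N\,\gamma_2(\mathcal F_1,L_2(P))+\gamma_1(\mathcal F_1,L_\infty)+N\,\mathbb E\sup_{f\in\mathcal F_2}P_N'|f|\le C\mathcal S_N.$$

Here $\gamma_p=\inf\sup_f\sum_{j\ge0}2^{j/p}\operatorname{diam}A_j(f)$. The infimum is over refining partitions with one cell at level $0$ and at most $2^{2^j}$ cells at level $j$, and $A_j(f)$ is the cell containing $f$.

**(F2)** (Csáki and Fischer; see [5].) If the $\sigma$-algebras $\mathcal A_j\vee\mathcal B_j$ are independent, then $\rho(\bigvee\mathcal A_j,\bigvee\mathcal B_j)=\sup_j\rho(\mathcal A_j,\mathcal B_j)$.

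**(F3)** (Oh [14, Theorem 1.1].) Let $r\ge3$, let $\pi$ be a unitary representation of $SL_r(\mathbb R)$ without nonzero invariant vectors, and let $\psi$ be fixed by $SO(r)$. If $A$ is symmetric and traceless with eigenvalues $a_1\ge\dots\ge a_r$, then

$$|\langle\pi(e^A)\psi,\psi\rangle|\le\|\psi\|^2\prod_{i\le r/2}\Xi(a_i-a_{r+1-i}).$$

Here $\Xi(u)=\frac1{2\pi}\int_0^{2\pi}(\cosh u+\sinh u\cos\omega)^{-1/2}d\omega=1-u^2/16+O(u^4)$ as $u\to0$.

**(F4)** (Siegel [17].) For a Haar random lattice of covolume one in $\mathbb R^r$, $r\ge2$, the expected number of nonzero points in a ball equals the volume of the ball.

The central step is the following lemma. It gives an exponential inequality around two random centerings that are very close to $P$.

**Lemma 3.1.** Assume A1 and let $\ell\ge1$. There are random probability measures $P^{(1)},P^{(2)}$, functions of the sample, such that

$$\mathbb E(P^{(j)}f-Pf)^2\le2e^{-\ell}Pf^2/\nu\qquad(j=1,2)\tag{3.1}$$

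for all bounded measurable $f$, and such that, when $|f|\le1/2$,

$$\mathbb E\exp\Big\{\frac{\nu}{8\ell}\big(P_nf-P^{(1)}f-2P^{(2)}f^2\big)\Big\}\le1.\tag{3.2}$$

**Proof.** Put $T=\lceil\ell/(1-\rho)\rceil\le2\ell/(1-\rho)$. Suppose first that $k=1$. Write $Z=(Z_1,\dots,Z_n)$ and $u_f(z)=\sum_if(z_i)$.

*Step 1: a spectral gap.* Let $\Pi_S$ be the Markov kernel of conditional expectation given $Z_S$, and let $Q=2^{-n}\sum_S\Pi_S$. For centered $F\in L_2$, put $b=\|\Pi_SF\|^2+\|\Pi_{S^c}F\|^2$. Then

$$b=\langle F,\Pi_SF+\Pi_{S^c}F\rangle\le\|F\|\sqrt{(1+\rho)b}.$$

So the nonnegative self-adjoint operator $Q$ has norm at most $(1+\rho)/2$ on centered functions.

As in [4], put $U_S=\sum_{i\in S}(f(Z_i)-Pf)$. Then $\|U_S+U_{S^c}\|^2\le\frac{1+\rho}{1-\rho}\|U_S-U_{S^c}\|^2$, and the average of $\|U_S-U_{S^c}\|^2$ over $S$ is at most $nPf^2$. Hence

$$\|Q^Tu_f-nPf\|_2^2\le e^{-\ell}\,\frac{2nPf^2}{1-\rho}.\tag{3.3}$$

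*Step 2: two martingales.* Start from $Z^0=Z$. At time $t$ draw fresh uniform signs $\varepsilon^t_1,\dots,\varepsilon^t_n$. Keep the coordinates with sign $+1$ and resample the others from their conditional law, which gives $Z^{t+1}$. This is a stationary chain with kernel $Q$.

Given the signs and the kept coordinates, $Z^t$ and $Z^{t+1}$ are i.i.d. Therefore the path $(Z^0,\varepsilon^0,\dots,\varepsilon^{T-1},Z^T)$ has the same law as its reversal. For bounded $h$ define

$$M^+=\sum_{t<T}\sum_i\varepsilon_i^th(Z_i^t),\qquad V^+=\sum_{t<T}u_{h^2}(Z^t),$$

and define $M^-,V^-$ in the same way with $Z^{t+1}$ in place of $Z^t$. Only coordinates with sign $-1$ move, so

$$u_h(Z^0)-u_h(Z^T)=M^--M^+.$$

Since $\cosh 2x\le e^{2x^2}$, successive conditioning gives $\mathbb Ee^{\pm2M^+-2V^+}\le1$. By reversal the same holds for $(M^-,V^-)$. The Cauchy–Schwarz inequality now gives

$$\mathbb E\exp\{u_h(Z^0)-u_h(Z^T)-V^+-V^-\}\le1.\tag{3.4}$$

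*Step 3: removing the random variance.* Let $\mathcal E$ be the set of bounded functions $F$ with $\mathbb Ee^{F(Z)}\le1$. It is convex, contains $0$, and is closed under passing to a smaller bounded function. By Jensen's inequality it is stable under every Markov kernel that preserves the law of $Z$.

Put $\bar Q=\frac1{2T}\sum_{t<T}(Q^t+Q^{t+1})$. Take $h=f/(2T)$ in (3.4) and apply Jensen's inequality given $Z^0$. For every bounded $f$,

$$\tfrac1{2T}\big(u_f-Q^Tu_f-\bar Qu_{f^2}\big)\in\mathcal E.\tag{3.5}$$

If $|f|\le1/2$, then $(2f^2)^2\le f^2$. So (3.5), applied to $2f^2$, gives

$$\tfrac1{2T}\big((2-\bar Q)u_{f^2}-2Q^Tu_{f^2}\big)\in\mathcal E.$$

The Markov kernel $J=\sum_{j\ge1}2^{-j}\bar Q^j$ satisfies $J(2-\bar Q)=\bar Q$. Apply $J$ to the last function and average the result with (3.5):

$$\tfrac1{4T}\big(u_f-Q^Tu_f-2JQ^Tu_{f^2}\big)\in\mathcal E.\tag{3.6}$$

Define $nP^{(1)}f=Q^Tu_f(Z)$ and $nP^{(2)}f=JQ^Tu_f(Z)$. As $J$ is a contraction, (3.3) and (3.6) prove the lemma for $k=1$.

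*Step 4: general $k$.* Each residue class of indices modulo $k$ satisfies the hypothesis with lag one. Define $nP^{(j)}$ as the sum of the corresponding measures over the classes. Minkowski's inequality and the Cauchy–Schwarz inequality turn (3.3) into (3.1). Averaging (3.6) over the classes gives (3.2) with the coefficient $n/(4kT)\ge\nu/(8\ell)$. By convexity the coefficient may be decreased. ∎

**Lemma 3.2.** In the setting of Theorem 2.3:

(i) There is a random variable $\xi\ge0$, with $\mathbb E\xi\le\delta$, such that for all $f\in V$ with $|f|\le1/2$,

$$\mathbb E\exp\{m(P_nf-Pf-3Pf^2)-\xi\}\le1.$$

(ii) Let $(f_i)$ be a countable family of such functions, and let $\sum_ie^{-t_i}\le1$. There is a random variable $\chi\ge0$, with $\mathbb E\chi\le2$, such that

$$m(P_nf_i-Pf_i-3Pf_i^2)\le t_i+\chi\quad\text{for all }i.$$

**Proof.** Use Lemma 3.1 with $\ell=5\log(D/\delta)$, so that $m=\nu/(8\ell)$. The span of $V$ and of the products of two elements of $V$ has dimension at most $2D^2$. Let $(e_l)$ be an orthonormal basis of this span in $L_2(P)$, and put

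$$R^2=\sum_{j=1,2}\sum_l(P^{(j)}e_l-Pe_l)^2.$$

By (3.1), $\mathbb ER^2\le8D^2e^{-\ell}/\nu\le\delta/\nu$. Each $g$ in the span satisfies $|P^{(j)}g-Pg|\le R\sqrt{Pg^2}$ almost surely. Since $f^4\le f^2/4$,

$$P^{(1)}f+2P^{(2)}f^2\le Pf+2Pf^2+2R\sqrt{Pf^2}\le Pf+3Pf^2+R^2.$$

This proves (i) with $\xi=mR^2$. For (ii) take

$$\chi=\xi+\log\Big(1+\sum_i\exp\{m(P_nf_i-Pf_i-3Pf_i^2)-\xi-t_i\}\Big).$$

Jensen's inequality gives $\mathbb E\chi\le1+\log2$. ∎

Under A2 we discard letters of probability zero. We then use Lemma 3.2 with $\delta=1$ and with $V$ the space of all functions, so that $m=\nu/(40\log D)$.

**Lemma 3.3.** Assume A1 and A2, and let $1\le N\le N^*/640$. For every class $\mathcal G$ of nonnegative functions,

$$\mathbb E\sup_{g\in\mathcal G}P_ng\le90\,\mathbb E\sup_{g\in\mathcal G}P_N'g.$$

**Proof.** We may suppose that $\mathcal G$ is finite and that $\mathcal S=N\,\mathbb E\sup_gP_N'g$ is positive.

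*Step 1: truncation.* Let $F=\max_{g\in\mathcal G}g$. Markov's inequality gives $\mathbb P(\max_{i\le N}F(Z_i')>2\mathcal S)\le1/2$. Consider the disjoint events on which $i$ is the only index with $F(Z_i')>2\mathcal S$. They give

$$\mathcal S\ge\mathbb E\max_{i\le N}F(Z_i')\ge\tfrac N2P(F\mathbf 1_{F>2\mathcal S}).$$

So replacing each $g$ by $\min(g,2\mathcal S)$ lowers $N\,\mathbb E\sup_gP_ng$ by at most $2\mathcal S$. It remains to prove $N\,\mathbb E\sup_gP_ng\le88\mathcal S$ for the truncated class.

*Step 2: sampling in decreasing order.* Given the sample $Z$, let $g$ maximize $P_ng$. Arrange the observations in decreasing order of $g$, and cut the measure $NP_n$ into consecutive pieces $\mu_1,\dots,\mu_N$ of mass one. Put $w_j=\mu_jg$, and $w_j=0$ for $j>N$. Then $w_j$ is nonincreasing, and $g\ge w_{j+1}$ on the support of $\mu_j$.

Given $Z$, draw independent letters $U_j\sim\mu_j$. Let $\pi_j$ be the conditional law of $U_j$ given $U_1,\dots,U_{j-1}$ alone, and let

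$$B_j=\{z:\pi_1(z)+\dots+\pi_j(z)>10NP(z)\}.$$

The sets $B_j$ increase, $NP(B_j)\le j/10$, and $B_j$ has at most $D^{j-1}$ possible values.

Apply Lemma 3.2(ii) to the functions $\frac12\mathbf 1_B$, giving each possible value $B$ of $B_j$ the weight $t=2j\log D$. Since $N\le m/(16\log D)$, we get for all $j$

$$\sum_{l\le j}\mu_l(B_l)\le NP_n(B_j)\le\frac52NP(B_j)+\frac{2N}m(2j\log D+\chi)\le\frac j2+\frac\chi4.$$

Thus the numbers $p_j=\mu_j(B_j^c)$ have partial sums at least $j/2-\chi/4$. Summation by parts gives

$$\sum_jw_{j+1}p_j\ge\tfrac12(NP_ng-w_1)-\tfrac14\chi w_2.$$

Now $p_j=\mathbb P(U_j\notin B_j\mid Z,U_1,\dots,U_{j-1})$ and $w_2\le w_1\le2\mathcal S$. Therefore

$$\mathbb E\sum_jg(U_j)\mathbf 1_{U_j\notin B_j}\ge\tfrac N2\,\mathbb E\sup_gP_ng-2\mathcal S.\tag{3.7}$$

*Step 3: embedding in an independent sample.* Attach to each letter $z$ an independent unit-rate Poisson process $\mathcal N_z$. At stage $j$, run the clock of each $z$ at speed $\pi_j(z)$ until one of the processes jumps. Call that letter $U_j$, and call the waiting time $\eta_j$.

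By lack of memory, $(U_j)$ has the same law as before, and the $\eta_j$ are standard exponential variables independent of $(U_j)$. Draw $Z$ from its conditional law given $(U_j)$. Then $(\eta_j)$ is independent of $(Z,(U_j))$.

The jump at stage $j$ is a point of $\mathcal N_{U_j}$ located at $\sum_{l\le j}\eta_l\pi_l(U_j)$, and distinct stages use distinct points. If $U_j\notin B_j$, Markov's inequality shows that this location is at most $20NP(U_j)$ with probability at least $1/2$, given $(Z,(U_j))$. So the left side of (3.7) is at most

$$2\,\mathbb E\sup_{g\in\mathcal G}\sum_zg(z)\,\mathcal N_z(20NP(z)).$$

These counts are those of an i.i.d. sample from $P$ whose size is Poisson with mean $20N$. Splitting it into groups of at most $N$ points bounds the last display by $42\mathcal S$. With (3.7), this gives the bound $88\mathcal S$. ∎

The remaining lemmas serve for the lower bounds. Given a relation $\sim$ on $\mathcal Z$, call $B$ a *clique* if $z\sim z'$ for all $z,z'\in B$, equal or not.

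**Lemma 3.4.** (i) Let $Z_1,\dots,Z_b$ be conditionally independent given $\omega$. If $\operatorname{Var}\mathbb E[F|\omega]\le\rho\operatorname{Var}F$ for all $F=F(Z_1,\dots,Z_b)$ in $L_2$, then $\tilde\rho(1)\le\rho$.

(ii) If $\mathcal Z$ is finite and $\mathbb P(Z_1'\sim Z_2')\le n^{-2}$, then every clique has $P(B)\le1/n$, and the indicators of cliques satisfy (2.1).

**Proof.** (i) If $F,G$ depend on disjoint sets of coordinates, then $\operatorname{Cov}(F,G)=\operatorname{Cov}(\mathbb E[F|\omega],\mathbb E[G|\omega])$. Apply the Cauchy–Schwarz inequality.

(ii) We have $P(B)^2\le n^{-2}$ and $NP_N'(B)\le1+\#\{i\ne j\le N:Z_i'\sim Z_j'\}$. So the expectation in (2.1) is at most $1/N+N/n^2+1/n\le3/N$. ∎

We shall use the Cramér–Rao inequality in the following form. Suppose that $b$ observations are i.i.d. given a parameter, each with Fisher information at most $I$, and let $\psi$ be the conditional mean of $F$. Then $(\psi')^2$ is at most $bI$ times the conditional variance of $F$.

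We now define the lattice sample. Let $r\ge3$, let $q$ be a prime, and let $\Gamma(q)$ be the kernel of $SL_r(\mathbb Z)\to SL_r(\mathbb F_q)$. Choose $g$ from the invariant probability on $SL_r(\mathbb R)/\Gamma(q)$. Put $\Lambda=g\mathbb Z^r$ and $\Lambda^*=g^{-\top}\mathbb Z^r$. Let $\lambda(g)$ be the least length of a nonzero vector of $\Lambda\cup\Lambda^*$, and let

$$\alpha(g)=\tfrac\pi2\min\{1,(\log_2(10\lambda(g)/\sqrt r))_+\}.$$

Given $g$, draw independent $x,y\in\mathbb Z^r$ with probabilities proportional to $e^{-|gx|^2/200}$ and $e^{-|g^{-\top}y|^2/200}$. The observation is $(x,y)\bmod q$ with probability $\sin^2\alpha(g)$, and a blank symbol $*$ otherwise.

For $\sigma\in SL_r(\mathbb Z)$, replacing $g$ by $g\sigma$ replaces $(x,y)$ by $(\sigma^{-1}x,\sigma^\top y)$ in law. So the law of the observation depends only on the coset $g\Gamma(q)$.

**Lemma 3.5.** Any $b$ such observations, conditionally independent given $g$, satisfy $\tilde\rho(1)\le C_0b/r^2$, where $C_0$ is universal. Moreover, given $g$, each of the vectors $v=gx$ and $v=g^{-\top}y$ satisfies

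$$\mathbb Evv^\top\le100\,I,\qquad\mathbb P(v=0)\le25^{-r}.\tag{3.8}$$

**Proof.** Let $\varphi$ be the $N(0,100I)$ density and let $G$ be standard normal in $\mathbb R^r$. For a polynomial $\Phi$, Poisson summation gives

$$\sum_{v\in\Lambda}\varphi(v)\Phi(v/10)=\sum_{w\in20\pi\Lambda^*}e^{-|w|^2/2}\,\mathbb E\Phi(G+iw).\tag{3.9}$$

Taking $\Phi=1$ shows that $\sum_\Lambda\varphi\ge1$, so $\mathbb P(v=0)\le\varphi(0)\le25^{-r}$. For $\Phi(u)=(e^\top u)^2$ with $|e|=1$, we have $\mathbb E\Phi(G+iw)\le1$. This proves (3.8) for $gx$. The proof for $g^{-\top}y$ is the same.

Let $A$ be symmetric and traceless, with Hilbert–Schmidt norm one. Along the curve $e^{tA}g$, the Fisher information of $x$ at $t=0$ is at most $\mathbb E\Phi(gx/10)$, where now $\Phi(u)=(u^\top Au)^2$. For this polynomial,

$$\mathbb E\Phi(G+iw)=2-4|Aw|^2+(w^\top Aw)^2\le Ce^{|w|^2/4}.$$

If $\alpha(g)>0$, the points of $\Lambda^*$ are $\sqrt r/10$-separated. By a volume count, at most $(2j+3)^r$ of them have length below $(j+1)\sqrt r/10$. So (3.9) bounds the information by

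$$C\Big(1+\sum_{j\ge1}(2j+3)^re^{-\pi^2j^2r}\Big)\le C.$$

The same holds for $y$. The function $\log\lambda(e^{tA}g)$ is 1-Lipschitz in $t$, so the choice between blank and non-blank contributes information $4(\partial_A\alpha)^2\le C$. Hence one observation has Fisher information at most $C$ in every direction $A$.

Let $\psi(g)=\mathbb E[F|g]$. This function is bounded, locally Lipschitz and invariant under $SO(r)$. Let $(A_l)$ be an orthonormal basis of the symmetric traceless matrices. Almost everywhere,

$$\sum_l(\partial_{A_l}\psi)^2=\sup_A(\partial_A\psi)^2\le Cb\operatorname{Var}(F|g).\tag{3.10}$$

Apply (F3) to $\psi-\mathbb E\psi$ in the mean-zero part of $L_2(SL_r(\mathbb R)/\Gamma(q))$. The derivatives of $\psi$ are bounded by (3.10), so

$$\mathbb E(\partial_A\psi)^2=\lim_{t\downarrow0}t^{-2}\|\psi(e^{tA}\cdot)-\psi\|_2^2\ge\frac{\operatorname{Var}\psi}8\sum_{i\le r/2}(a_i-a_{r+1-i})^2.$$

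If $\bar a$ is a median of the eigenvalues, the last sum is at least $\sum_i(a_i-\bar a)^2\ge\sum_ia_i^2=1$. The basis has at least $r^2/2$ elements. Taking expectations in (3.10) therefore gives $r^2\operatorname{Var}\psi/16\le Cb\operatorname{Var}F$. Lemma 3.4(i) concludes. ∎

## 4. Proofs of the main results

**Proof of Theorem 2.1.** We may take $\mathcal F$ finite and centered. The quantity $\mathcal S_N$ of (F1) is nondecreasing in $N$, and $\mathbb E\|P_n-P\|_{\mathcal F}\le\mathcal S_1$. This settles the case $N<640$. Otherwise, replacing $N$ by $\lfloor N/640\rfloor$ multiplies $\mathcal S_N/N$ by at most $1280$. So we may assume $N\le N^*/640$, and then $N\le m$.

Decompose $\mathcal F$ by (F1). Lemma 3.3 gives

$$\mathbb E\|P_n-P\|_{\mathcal F_2}\le\mathbb E\sup_{\mathcal F_2}P_n|f|+\sup_{\mathcal F_2}P|f|\le91\,\mathbb E\sup_{\mathcal F_2}P_N'|f|\le C\mathcal S_N/N.$$

For $\mathcal F_1$, take the common refinement of two sequences of partitions that are optimal within a factor two for $\gamma_2$ and $\gamma_1$. It has at most $2^{2^{j+1}}$ cells at level $j$. Choose one element in each cell, with $0$ at level $0$. Let $f_j$ be the element chosen in the cell of $f$. Then $f=\sum_{j\ge1}(f_j-f_{j-1})$.

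For each of the at most $2^{2^{j+1}}$ nonzero differences $h=f_j-f_{j-1}$, put

$$t=2^{j+2},\qquad\lambda_h=\min\Big\{\frac1{2\|h\|_\infty},\sqrt{\frac t{mPh^2}}\Big\}.$$

Lemma 3.2(ii), applied to all the functions $\pm\lambda_hh$, gives

$$|P_nh-Ph|\le3\lambda_hPh^2+\frac{t+\chi}{m\lambda_h}\le(1+\chi)\Big(4\sqrt{\frac{tPh^2}m}+\frac{2t\|h\|_\infty}m\Big).$$

Both $f_j$ and $f_{j-1}$ lie in the cell of $f$ at level $j-1$. Summing over $j$,

$$\mathbb E\|P_n-P\|_{\mathcal F_1}\le C\Big(\frac{\gamma_2(\mathcal F_1,L_2(P))}{\sqrt m}+\frac{\gamma_1(\mathcal F_1,L_\infty)}m\Big)\le C\,\frac{\mathcal S_N}N.\qquad∎$$

**Proof of Theorem 2.2.** Let $\pi_j=\mathbb E[P_n|W_1,\dots,W_{j-1}]$. This is the conditional law of $W_j$. Put

$$g_j(z)=\frac{\pi_j(z)-P(z)}{\pi_j(z)+P(z)},\qquad\Delta_j=(\pi_j-P)g_j=(\pi_j+P)g_j^2.$$

The function $g_j$ has at most $D^{j-1}$ possible values, and $\mathbb E(P_n-P)g_j=\mathbb E\Delta_j$. Apply Lemma 3.2(ii) to the possible values of $g_j/6$, and use $Pg_j^2\le\Delta_j$. This gives $m\,\mathbb E\Delta_j/12\le(j-1)\log D+2$. Hence

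$$\mathbb E\Delta_j\le Cj/N^*.\tag{4.1}$$

Couple $W_j$ maximally, given the past, with a variable $Z_j'$ of conditional law $P$. The $Z_j'$ are then i.i.d. Since $d_{TV}(\pi_j,P)\le\sqrt{\Delta_j/2}$, the second assertion follows from (4.1).

For the first assertion, put $a_j=g_j(W_j)$ and

$$L=\prod_{j\le s}\frac{P(W_j)}{\pi_j(W_j)}=\prod_{j\le s}\frac{1-a_j}{1+a_j}.$$

The total variation distance equals $\mathbb E(1-L)_+$. We have

$$(1-L)_+\le2\Big|\sum_ja_j\Big|+4\sum_ja_j^2.$$

This is clear if some $a_j>1/2$. Otherwise it follows from $1-L\le-\log L$ and from $\log\frac{1+a}{1-a}\le2a+a^2$ on $(-1,1/2]$.

Given the past, $a_j$ has mean $\Delta_j/2$ and second moment at most $\Delta_j$. With $\Sigma=\sum_{j\le s}\mathbb E\Delta_j$, orthogonality of martingale differences bounds the distance by $\min\{1,2\sqrt\Sigma+5\Sigma\}\le7\sqrt\Sigma$. By (4.1), $\Sigma\le Cs^2/N^*$. ∎

**Proof of Theorem 2.3.** Take $\Omega_0=\{\xi\le1\}$ in Lemma 3.2(i). For $0<\lambda\le1/(2\|f\|_\infty)$ and $t\ge1$, Markov's inequality gives

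$$\mathbb P\big(\Omega_0\cap\{P_nf-Pf>3\lambda Pf^2+2t/(m\lambda)\}\big)\le e^{1-2t}\le e^{-t}.$$

Choose $\lambda=\min\{1/(2\|f\|_\infty),\sqrt{t/(mPf^2)}\}$, and repeat the argument with $-f$. ∎

**Proof of Theorem 2.4.** (a) Put $\tau=\frac12\log n$ and $b=\lfloor\rho\tau^2/18\rfloor$. Let $U$ be uniform on $n^2$ letters, and let $\alpha$ be an independent exponential variable with rate $\tau$. Given $(U,\alpha)$, let $\zeta_1,\dots,\zeta_b$ be independent, each equal to $U$ with probability $\sin^2\alpha$ and blank otherwise.

Let $F$ be a centered function of $\zeta$, and let $\psi=\mathbb E[F|U,\alpha]$. Each $\zeta_i$ has Fisher information at most $4$ in $\alpha$, and the law of $\alpha$ has Poincaré constant $4/\tau^2$. Hence $\mathbb E\operatorname{Var}(\psi|U)\le16b\tau^{-2}\,\mathbb EF^2$.

The event $B$ that some $\zeta_i$ is not blank is independent of $U$. Its probability is at most $b\,\mathbb E\alpha^2=2b\tau^{-2}$, and $F$ is constant off $B$. So

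$$\operatorname{Var}\mathbb E[F|U]\le\mathbb E\big(\mathbb E[F\mathbf 1_B|U]\big)^2\le2b\tau^{-2}\,\mathbb EF^2.$$

By Lemma 3.4(i), $\zeta$ has $\tilde\rho(1)\le18b/\tau^2\le\rho$.

Take independent copies $(U_j,\alpha_j,\zeta_{j,1},\dots,\zeta_{j,b})$, $j\in\mathbb Z$. Let $Z_i$ be the first non-blank symbol among $\zeta_{i-1,1},\dots,\zeta_{i-b,b}$, or a fresh uniform letter if all are blank. This sequence is strictly stationary with uniform marginal, and (F2) gives $\tilde\rho(1)\le\rho$.

Let $j$ be the first nonnegative index with $\alpha_j\in[1,2]$. Since $\mathbb P(\alpha\in[1,2])=n^{-1/2}-n^{-1}$, we have $j\le n-b$ with probability tending to one. Conditioning on $j$ does not affect the later copies. So each of $Z_{j+1},\dots,Z_{j+b}$ equals $U_j$ with conditional probability at least $(\sin^21)(1-2b\tau^{-2})\ge1/2$. Thus

$$\mathbb E\max_zP_n(z)\ge(1-o(1))\,\frac b{2n}.$$

Take for $\mathcal F$ the indicators of single letters. Lemma 3.4(ii), with equality as the relation, gives (2.1).

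(b) If $\log D\le30\log^2n$, the assertion follows from (a). Otherwise choose a prime $q\in[n^5,2n^5]$ and put

$$r=\min\Big\{n,\Big\lfloor\frac{\log D}{11\log n}\Big\rfloor\Big\}\ge2\log n,\qquad b=\min\{n,\lfloor\rho r^2/C_0\rfloor\}.$$

Let $Z_1,\dots,Z_b$ be the lattice sample, whose alphabet has $q^{2r}+1\le D$ letters. Let the other $n-b$ observations be independent with the same marginal $P$. Lemma 3.5 and (F2) give $\tilde\rho(1)\le\rho$.

Write $(x,y)\sim(x',y')$ if $\langle x,y'\rangle$ is congruent modulo $q$ to an integer in $[-n^2,n^2]$. The blank is related to nothing.

We first bound $\mathbb P(Z_1'\sim Z_2')$. For a non-blank observation, $x\equiv0$ forces $gx=0$ or $|gx|\ge q\sqrt r/10$. By (3.8) this has probability $O(n^{-6})$, and the same holds for $y\equiv0$. Right multiplication by $SL_r(\mathbb Z)$ preserves the law of $g$, and this group acts transitively on $\mathbb F_q^r\setminus\{0\}$. So all nonzero values of $x\bmod q$ are equally likely under $P$. Therefore

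$$\mathbb P(Z_1'\sim Z_2')\le O(n^{-6})+\frac{(2n^2+1)q^{r-1}}{q^r-1}\le n^{-2}.$$

Let $\mathcal F$ consist of the indicators of cliques. Lemma 3.4(ii) gives (2.1).

Next consider the dependent observations. Both $\Lambda$ and $\Lambda^*$ are Haar distributed, so (F4) gives

$$\mathbb P(\lambda(g)<\sqrt r/5)\le2(\sqrt{2\pi e}/5)^r=o(1).$$

Outside this event none of $Z_1,\dots,Z_b$ is blank. For $i,j\le b$ we have $\langle x_i,y_j\rangle=\langle gx_i,g^{-\top}y_j\rangle$, which has second moment at most $10^4r$ by (3.8). By Chebyshev's inequality, all these inner products lie in $[-n^2,n^2]$ except with probability at most $10^4rb^2/n^4=o(1)$.

So $\{Z_1,\dots,Z_b\}$ is a clique with probability $1-o(1)$, and in that case $\|P_n-P\|_{\mathcal F}\ge(b-1)/n$. This is the stated bound.

If $\log D\ge C_\rho\sqrt n\log n$, then $b=n$. The sample is then exchangeable, and $\mathbb P(W_1\sim W_2)\to1$ while $\mathbb P(Z_1'\sim Z_2')\to0$.

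(c) Let $M=\lceil n/\rho\rceil$. Take independent uniform letters $U_1,\dots,U_M$ and independent uniform indices $I_1,\dots,I_n$ in $\{1,\dots,M\}$. Put $Z_i=U_{I_i}$.

If a centered function $\psi(U)$ has Hoeffding decomposition $\sum_S\psi_S$, then

$$\mathbb E\big(\mathbb E[\psi|I,Z]\big)^2=\sum_{S\ne\emptyset}\mathbb P(S\subset\{I_1,\dots,I_n\})\,\mathbb E\psi_S^2\le\frac nM\,\mathbb E\psi^2.$$

So $\rho(\sigma(U),\sigma(Z))^2\le\rho$, and Lemma 3.4(i) gives $\tilde\rho(1)\le\rho$.

Given $U$, the sample is i.i.d. from the empirical measure $P_U$ of $U$. The output of the rule is therefore within $1/5$ both of $P^{\otimes s}$ and of $\mathbb EP_U^{\otimes s}$. Suppose that $s\ge s_0=\lceil2\sqrt M\rceil+1$. A repetition among the first $s_0$ letters has probability $o(1)$ under the first law, and at least $1-e^{-2}$ under the second. This is a contradiction. ∎

**Proof of Theorem 2.5.** In this proof $C$ may depend on $d$ and on the constants in A3–A6. Write $h=h_n\le1$, and

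$$g_\theta(x,y)=\mathbf 1_{C_n}(x)\,h^{-1}K((y-\theta(x))/h).$$

By A4, A5 and Taylor's formula, the bias $\int K(u)f(t+hu|x)\,du-f(t|x)$ and its derivative in $t$ are at most $Ch^2$ in absolute value. Put $e(x)=\min\{1,|\theta(x)-\Theta(x)|\}$. The biases at $\theta(x)$ and $\Theta(x)$ then differ by at most $Ch^2e(x)$. Also,

$$\kappa e(x)^2\le f(\Theta(x)|x)-f(\theta(x)|x)\le Ce(x)^2.$$

Integrating over $C_n$ gives

$$\tfrac\kappa2L_n(\theta)-Ch^4\le P(g_\Theta-g_\theta)\le CL_n(\theta)+Ch^4.\tag{4.2}$$

For fixed $x$, the function $g_\theta-g_\Theta$ is bounded by $Ce(x)/h^2$ and vanishes outside a set of $y$ of length $4h$. Hence $P(g_\theta-g_\Theta)^2\le CL_n(\theta)/h^3$.

Let $\theta_0$ minimize $L_n$ on $\mathcal M_n$, and put $v_\theta=g_\theta-g_{\theta_0}$. For $\theta\in\mathcal M_n$,

$$Pv_\theta^2\le CL_n(\theta)/h^3,\qquad\|v_\theta\|_\infty\le C/h.$$

All the $v_\theta$ vanish outside $C_n\times[-n^a-1,n^a+1]$. By A5, A6 and $h\ge n^{-1/7}$, there is a partition of $\mathbb R^d\times\mathbb R$ into at most $n^C$ cells on which every $v_\theta$ oscillates by at most $1/n$. Let $V$ be the space of functions that are constant on the cells.

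Apply Theorem 2.3, with $\delta=n^{-2}$ and $t=2H_n$, to an approximation in $V$ of each $v_\theta$. Here $t/m\le Ch^7$. Except on an event of probability at most $n^{-2}+2|\mathcal M_n|e^{-2H_n}\le3n^{-2}$,

$$|P_nv_\theta-Pv_\theta|\le C\big(h^2\sqrt{L_n(\theta)}+h^6\big)\quad\text{for all }\theta\in\mathcal M_n.$$

By the Borel–Cantelli lemma, this holds almost surely for all large $n$. Since $P_nv_{\Theta_n}\ge0$, inequality (4.2) gives

$$\tfrac\kappa2L_n(\Theta_n)\le CL_n(\theta_0)+Ch^4+Ch^2\sqrt{L_n(\Theta_n)}.$$

Absorbing the last term into the left side completes the proof. ∎

## References

[1] M. Arfi, Estimation of the mode function for $\tilde\rho$-mixing observations, published online 1 Nov. 2012.

[2] W. Bednorz, R. Martynek, The suprema of infinitely divisible processes, *Ann. Probab.* **50** (2022), 397–417.

[3] G. Blanc, Subsampling suffices for adaptive data analysis, arXiv:2302.08661.

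[4] R.C. Bradley, On the spectral density and asymptotic normality of weakly dependent random fields, *J. Theoret. Probab.* **5** (1992), 355–373.

[5] R.C. Bradley, Basic properties of strong mixing conditions. A survey and some open questions, *Probab. Surv.* **2** (2005), 107–144.

[6] W. Bryc, W. Smolenski, Moment conditions for almost sure convergence of weakly correlated random variables, *Proc. Amer. Math. Soc.* **119** (1993), 629–635.

[7] Y. Dagan, C. Daskalakis, N. Dikkala, S. Jayanti, Learning from weakly dependent data under Dobrushin's condition, arXiv:1906.09247.

[8] Y. Dikstein, M. Hopkins, Chernoff bounds and reverse hypercontractivity on HDX, arXiv:2404.10961.

[9] Y. Feng, J. Fan, J.A.K. Suykens, A statistical learning approach to modal regression, *J. Mach. Learn. Res.* **21** (2020).

[10] T. Gong, Y. Dong, H. Chen, B. Dong, W. Feng, C. Li, Regularized modal regression on Markov-dependent observations: a theoretical assessment, arXiv:2112.04779.

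[11] T.J. Lyons, W. Zheng, A crossing estimate for the canonical process on a Dirichlet space and a tightness result, *Astérisque* **157–158** (1988), 249–271.

[12] A. Naor, A spectral gap precludes low-dimensional embeddings, *33rd International Symposium on Computational Geometry* (2017).

[13] A. Naor, Y. Peres, O. Schramm, S. Sheffield, Markov chains in smooth Banach spaces and Gromov-hyperbolic metric spaces, *Duke Math. J.* **134** (2006), 165–197.

[14] H. Oh, Uniform pointwise bounds for matrix coefficients of unitary representations and applications to Kazhdan constants, *Duke Math. J.* **113** (2002), 133–192.

[15] M. Peligrad, A. Gut, Almost sure results for a class of dependent random variables, *J. Theoret. Probab.* **12** (1999), 87–104.

[16] S. Popov, A. Teixeira, Soft local times and decoupling of random interlacements, *J. Eur. Math. Soc.* **17** (2015), 2545–2593.

[17] C.L. Siegel, A mean value theorem in geometry of numbers, *Ann. of Math.* **46** (1945), 340–347.

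[18] M. Talagrand, *Upper and Lower Bounds for Stochastic Processes: Decomposition Theorems*, 2nd ed., Springer (2021).

[19] S. Utev, M. Peligrad, Maximal inequalities and an invariance principle for a class of weakly dependent random variables, *J. Theoret. Probab.* **16** (2003), 101–115.

[20] B. Yu, Rates of convergence for empirical processes of stationary mixing sequences, *Ann. Probab.* **22** (1994), 94–116.

[21] The empirical process of strongly mixing data, arXiv:2612.26461.

[22] Uniform convergence and optimal agnostic learning under Dobrushin dependence, arXiv:2612.24970.
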